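# On the High-SNR Sum Capacity of Pairwise Collaborative Networks with Poor Links Between the Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Pairwise Collaborative Network (PCN), a full-duplex relay pair assists a source pair while carrying a message of its own. We ask what this assistance is worth when the link between the transmitters, or the link between the receivers, is poor. Here a link is poor if its gain is zero or tends to zero as the power $P$ grows. We consider the real Gaussian PCN with independent noises, with all other gains fixed and positive. We find the sum capacity to within $o(1)$ as $P\to\infty$ when one of the two links is poor and the other meets an explicit threshold. For a poor transmitter link, a new converse shows that the threshold is exact, and below it our bounds are asymptotically within half a bit. If the channel matrix from the transmitters to the receivers has rank one, the sum rate of full cooperation is asymptotically achievable even when both links are absent. The same sum rates are achievable for every fixed positive ratio of the two rates.

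## I. Introduction

A wireless user that has traffic of its own can still relay for others. The relay channel of van der Meulen [2] and Cover and El Gamal [3] describes a helper without such traffic. Astaneh, Gazor and Behroozi [1] introduced the PCN, in which the helper is a whole link. The 1st user sends a message to the 4th user. The 2nd and 3rd users relay it, while the 2nd user also sends a private message to the 3rd. From numerical results for partial decode-and-forward, [1] concluded that collaboration does not pay when the link between the transmitters or the link between the receivers is poor.

We ask what the best possible collaboration achieves in that situation. At high SNR the sum capacity is $\frac12\log P+O(1)$ with or without collaboration, so the answer lies in the constant term. We determine this constant when one link is poor and the other meets a threshold, which may be zero, and when the channel matrix has rank one. For each of the three channel matrices studied in [1], the asymptotic gain exceeds $0.82$ bit even if both links are removed.

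Several authors have bounded the gains of collaboration. Høst-Madsen [4] derived genie-aided bounds for transmitter or receiver cooperation, and Tuninetti [5] gave such bounds for a model that includes the PCN. Prabhakaran and Viswanath [6], [7] found the sum capacity with source or destination cooperation to within a constant gap. Suh and Tse [8] and Sahai, Aggarwal, Yuksel and Sabharwal [9] obtained constant gaps with output feedback. Results of this kind leave the constant term open.

The closest exact results that we know concern other networks. Gastpar, Lapidoth, Steinberg and Wigger [10] showed that a Gaussian broadcast channel with noiseless feedback from both receivers attains the full-cooperation bound at high SNR. Zhou and Yu [11] found the high-SNR sum capacity of a weak Z-interference channel with a digital link between the receivers. Wu, Barnes and Özgür [12] showed that no finite digital relay link attains the joint-decoding rate of a symmetric Gaussian relay channel. Our converse addresses a similar question for the PCN. For a poor transmitter link it gives a finite and exact critical gain, and on a range of gains it strictly improves the sum-rate bounds of [5].

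In this paper, we describe the model in Section II. In Section III we develop a scheme that combines partial decode-and-forward with a prediction filter. In Section IV we prove the converses, derive the capacity results and evaluate them on the channels of [1]. Section V concludes the paper.

## II. System Model

We write the Gaussian PCN of [1] as
$$
\begin{aligned}
Y_2&=a_PX_1+d'X_3+Z_2,\\
Y_3&=bX_1+dX_2+Z_3,\\
Y_4&=cX_1+eX_2+f_PX_3+Z_4,
\end{aligned}\tag{1}
$$
with independent white standard normal noises. The messages $W_1,W_2$ are independent and uniform. The sequence $X_1^n$ is a function of $W_1$, the symbol $X_{2t}$ is a function of $(W_2,Y_2^{t-1})$, and $X_{3t}$ is a function of $Y_3^{t-1}$. The 4th user decodes $W_1$ and the 3rd user decodes $W_2$. Each input has expected average power at most $P$.

The gains $b,c,d,d',e$ are fixed and positive. The nonnegative gains $a_P$ and $f_P$ may depend on $P$, and have finite limits $a$ and $f$. The transmitter link is *poor* if $a=0$, and the receiver link is *poor* if $f=0$.

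In the notation of [1], the squares of $a_P,b,c,d,e,f_P$ are $h_{12},h_{13},h_{14},h_{23},h_{24},h_{34}$, and $d'=d$. Allowing $d'\ne d$ also covers unequal noise variances and powers in fixed ratios.

Let $\bar x=1-x$ and $\mathcal C(x)=\frac12\log(1+x)$. Let $C_\Sigma(P)$ be the sum capacity, and let $C_\tau(P)$ be the supremum of all $R$ for which $(\tau R,\bar\tau R)$ is achievable. We say that the network *has offset* $\Lambda$ if $C_\Sigma(P)$ and every $C_\tau(P)$, $0<\tau<1$, equal $\frac12\log(\Lambda P)+o(1)$.

For power splits $\alpha_1,\alpha_2\in[0,1]$, define
$$
\begin{aligned}
K_3&=(b\sqrt{\bar\alpha_1}+d\sqrt{\bar\alpha_2})^2,\\
K_4&=(c\sqrt{\bar\alpha_1}+e\sqrt{\bar\alpha_2})^2+(c\sqrt{\alpha_1}+e\sqrt{\alpha_2}+f)^2 .
\end{aligned}
$$

Logarithms are natural. We shift differential entropy $h$ by a constant per coordinate so that a standard normal vector has entropy zero. Integrals on the unit circle use normalized arc length. We use four standard facts.

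- **Runge's theorem.** A function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set.
- **Szegő's formula.** A stationary Gaussian process with bounded spectral density $S\ge1$ has entropy rate $\frac12\int\log S$.
- **Lower semicontinuity.** Mutual information is lower semicontinuous under convergence of the joint law in distribution.
- **The I-MMSE formula** [13]. If $E|G|^2<\infty$, $Z$ is standard normal and independent of $(G,F)$, and $O_\gamma=\sqrt\gamma\,G+Z$, then
$$h(O_\Gamma|F)=I(G;O_\Gamma|F)=\tfrac12\int_0^\Gamma E\big|G-E[G|F,O_\gamma]\big|^2\,d\gamma .$$

## III. Collaboration via Filter-and-Forward

Suppose that the 3rd user could add $vY_3$ to the output of the 4th user without delay, as in [14]. The 4th user would then receive $X_1$ and $X_2$ with the SNR gains
$$
\mu(v)=\frac{|c+bv|^2}{1+|v|^2},\qquad \nu(v)=\frac{|e+dv|^2}{1+|v|^2}.
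$$
A strictly causal filter can imitate the constant $v$ outside a narrow band. Within that band, our filter has a deep notch in which the signal of the 2nd user is cancelled at the 4th user. The relay pair sends part of its private message there, and this recovers the rate lost to causality. We prove the following.

**Theorem 1.** *Let $0<\tau<1$ and $v>0$, and let $\alpha_1,\alpha_2$ satisfy $K_3>0$. Then*
$$
C_\tau(P)\ge\frac12\log\left(P\min\left\{\frac{K_3\,\mu(v)}{b^2},\ \frac{K_4\,\nu(v)}{e^2}\right\}\right)-o(1).\tag{2}
$$
*If $f=0$ and $be\neq cd$, then (2) also holds with $a^2+b^2$ in place of $\mu(v)$.*

We use the relaying order of [1], rate splitting [15], sliding-window decoding [16] and one-sided feedback [17]. Reducing a relayed signal modulo a lattice to save power is familiar from [18]. The logarithmic integral used below is the Bode integral, which Elia [19] related to feedback rates.

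We first design signals of bounded power, then superimpose strong signals, and finally construct the code.

### A. The filter and the weak signals

We work with frames of $m$ channel uses. For a real polynomial $\varphi(z)=\sum_k\varphi_kz^k$, write $(\varphi*y)_t=\sum_k\varphi_ky_{t-k}$. All signals are zero at times $t\le0$. For independent centered Gaussian $m$-vectors $A,B,J$, independent of the noises, put
$$
\begin{aligned}
y_3&=bA+dB+Z_3,\\
y_4&=cA+eB+(cd-be)J+\varphi*y_3+Z_4,
\end{aligned}
$$
and
$$r_1=I(A,J;y_4),\qquad r_2=I(B;y_3),\qquad r^*=I(A;\,aA+Z_2,\ \varphi*y_3\,|\,B).$$

**Lemma 1.** *For every $\epsilon>0$ there is a real polynomial $\varphi$, divisible by $z^2$, with the following property. For all large $m$, one can take $J=0$ and choose $A,B$ so that*
$$
\tfrac2m\,[r_1-h(y_3|B)]\ge\log\frac{\mu(v)}{b^2}-\epsilon,\tag{3}
$$
$$
\tfrac2m\,[r_2-h(y_4|A,J)]\ge\log\frac{\nu(v)}{e^2}-\epsilon.\tag{4}
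$$
*If $be\ne cd$, one can instead obtain (3) with $a^2+b^2$ in place of $\mu(v)$, together with (4), with either $J=0$ or $r_1=r^*$.*

*Proof.* Fix a small $\beta>0$, and let $\mathcal A$ be the arc $|\arg z|\le\pi(1-\beta)$ of the unit circle. By Runge's theorem, a polynomial $q$ approximates $z^{-2}\log(1+dv/e)$ on $\mathcal A$ as closely as we wish. By conjugation symmetry we may take its coefficients real. Let $\varphi$ be a sufficiently long Taylor polynomial of
$$\frac ed\left(\exp(z^2q(z))-1\right).$$
Then $z^2$ divides $\varphi$, we have $|\varphi-v|<\beta$ on $\mathcal A$, and $e+d\varphi$ has no zero in the closed unit disc. The mean value property gives $\int\log|e+d\varphi|^2=\log e^2$, that is,
$$
\int\log(1+|\varphi|^2)=\log e^2-\int\log\nu(\varphi).\tag{5}
$$

Take $A$ and $B$ to be segments of stationary processes. The spectral density of $A$ equals a constant $S$ on $\mathcal A$ and is zero elsewhere. That of $B$ is zero on $\mathcal A$ and equals the bounded function $1/\nu(\varphi)$ elsewhere.

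Only the first $\deg\varphi$ coordinates of $y_4$ differ from those of a stationary process, and they change the entropies by $O(1)$. By Szegő's formula, as $m\to\infty$ the left side of (3) tends to
$$\int_{\mathcal A}\log\frac{1+S\mu(\varphi)}{1+Sb^2}.$$
The left side of (4) tends to
$$
\int_{\mathcal A^c}\log\frac{1+d^2/\nu(\varphi)}{2}-\int\log(1+|\varphi|^2).
$$
By (5), this equals
$$
\int_{\mathcal A}\log\nu(\varphi)+\int_{\mathcal A^c}\log\frac{\nu(\varphi)+d^2}{2}-\log e^2 .
$$
The middle term is at least $\beta\log(d^2/2)$, whatever $\varphi$ does outside the arc. Taking $\beta$ small and $S$ large proves (3) and (4).

For the last claim, note that $\varphi\ne0$, so $\varphi*y_3$ determines the first $m-\deg\varphi$ coordinates of $y_3$. Hence
$$\liminf_{m\to\infty}\tfrac2m r^*\ge(1-\beta)\log\big(1+S(a^2+b^2)\big).$$
If $r_1\ge r^*$ with $J=0$, we are done. Otherwise take $J$ white and raise its variance until $r_1=r^*$. This does not affect (4). ∎

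### B. The strong signals

Fix $\varphi$, $m$ and the laws of $A,B,J$, and let $P\to\infty$. For a fixed $0<\kappa<1/12$, set
$$M=P^\kappa,\qquad L=\sqrt P/M^6,\qquad P'=P(1-M^{-1/2}).$$
Let $\Delta=1/M$ if $f>0$, and $\Delta=\max\{1/M,\sqrt{f_P}\}$ if $f=0$. The alphabet $\mathcal D=\Delta\mathbb Z\cap[-M,M]$ has at most $3M^2$ points. Let $Q$ round to the nearest point of a translate of $M\mathbb Z$, to be chosen below.

Let $T=(U_1,U_2,U_3,V)$ consist of four further independent standard normal $m$-vectors. The basic inputs in a frame are
$$
\begin{aligned}
X_{1t}&=\sqrt{P'}(\sqrt{\alpha_1}U_{3t}+\sqrt{\bar\alpha_1}U_{2t})+LU_{1t}+A_t+dJ_t,\\
X_{2t}&=\sqrt{P'}(\sqrt{\alpha_2}U_{3t}+\sqrt{\bar\alpha_2}U_{2t})+LV_t+B_t-bJ_t,\\
X_{3t}&=\sqrt{P'}U_{3t}+M^{-1}Q(Y'_{3,t-1}),
\end{aligned}
$$
where $Y_3'$ is defined below. The 3rd user also computes $D_t$, the point of $\mathcal D$ nearest to
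$$(\varphi*Y_3')_t-Q\big((\varphi*Y_3')_t\big).$$
This symbol depends only on $Y'_{3,1},\dots,Y'_{3,t-2}$, so $D_1$ and $D_2$ are constants. It is delivered to the 4th user in one of two ways.

1. *Direct mode*, used if $f_P\ge M^2/\sqrt P$. The 3rd user adds $\lambda D_t$ to $X_{3t}$, where $\lambda=1/f_P$. Here $Y_3'=Y_3$, and we put $\hat D=D$.
2. *Indirect mode*, used otherwise. The 3rd user adds $\lambda D_{t+1}$ to $X_{3t}$, where $\lambda=\sqrt P/M^4$. The 2nd user forms an estimate $\hat D_{t+1}\in\mathcal D$ from $Y_{2t}$, with $\hat D_1=D_1$. It adds $\hat D_t/e$ to $X_{2t}$ for every $t$. Here $Y_3'=Y_3-(d/e)D$.

In both modes
$$Y_3'=F_3+y_3+(d/e)(\hat D-D),$$
where $F_3$ is the linear contribution of $T$ to $bX_1+dX_2$. Since $|\hat D_t-D_t|\le2M$, it follows that
$$
Y_{2t}=\ell_t+L\big(a_PU_{1t}+d'bM^{-1}U_{1,t-1}\big)+d'\lambda D_{t'}+\xi_t.\tag{6}
$$
Here $\ell_t$ is a linear function of $(U_2,U_3,V)$, $E\xi_t^2=O(1)$, and $t'$ is $t$ or $t+1$ according to the mode.

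In the indirect mode, let $\hat D_{t+1}$ be the point of $\mathcal D$ nearest to $(Y_{2t}-\ell_t)/(d'\lambda)$. Since $L/(\lambda\Delta)\le1/M$, Chebyshev's inequality bounds its error probability by $O(M^{-2})$.

Apart from the terms with the factor $\sqrt{P'}$, every input term has root mean square $O(\sqrt P/M)$. Thus all powers are strictly below $P$ when $P$ is large.

**Lemma 2.** *The translate defining $Q$ can be chosen so that the following hold as $P\to\infty$.*

*(i) $I(T;Y_3'|U_3)\ge\frac m2\log(K_3P)-h(y_3)-o(1)$ and $I(T;Y_4)\ge\frac m2\log(K_4P)-h(y_4)-o(1)$.*

*(ii) For $Y=Y_3'$ and $Y=Y_4$, both $I(U_1;Y|U_2,U_3,V)$ and $I(V;Y|U_1,U_2,U_3)$ are at least $m\log L-O(1)$.*

*(iii) $I(U_1;Y_2|U_2,U_3,V)\ge(m-1)\log L-3m\log M-O(1)$.*

*(iv) $I(A,J;Y_4|T)\ge r_1-o(1)$ and $I(B;Y_3'|T)\ge r_2-o(1)$. If $f=0$, then also $I(A;Y_2|T,B,J)\ge r^*-o(1)$.*

*Proof.* Let $\mathcal E$ be the event that, for some $t\le m$, one of the following holds:

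- $\hat D_t\ne D_t$;
- $Q(F_{3t}+y_{3t})\ne Q(F_{3t})$;
- $Q((\varphi*(F_3+y_3))_t)\ne Q((\varphi*F_3)_t)$.

For a uniformly random translate, $Q(x)\neq Q(x')$ has probability at most $|x-x'|/M$. We may therefore fix a translate for which $\Pr(\mathcal E)=O(1/M)$.

Put $\psi=\varphi*F_3-Q(\varphi*F_3)$, which is a function of $T$. Outside $\mathcal E$,
$$
Y_3'=F_3+y_3,\qquad D=\psi+\varphi*y_3+O(\Delta),\qquad Y_4=F_4+y_4+O(\Delta).\tag{7}
$$
Here $F_4$ is the function of $T$ that collects its linear contribution, $\psi$, and the terms $f_PM^{-1}Q(F_{3,t-1})$. In the indirect mode we used $f_P\lambda|D_{t+1}|\le1/M\le\Delta$. On $\mathcal E$, the errors in (7) are $O(M+|y_3|)$.

Let $(\hat y,y)$ be either $(Y_3'-F_3,\,y_3)$ or $(Y_4-F_4,\,y_4)$. Let $p$ be the nonsingular Gaussian density of $y$, and let $p'$ be the density of $\mathcal N(0,M^4I)$. Bound $h(\hat y)$ by its cross entropy against $(1-1/M)p+p'/M$. Outside $\mathcal E$, keep only the first term of the mixture, which contributes $h(y)+o(1)$ by (7). On $\mathcal E$, keep only the second, which contributes $O(M^{-1}\log M)$ because $E|\hat y|^2=O(M^2)$. Hence
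$$
h(Y_3'|T)\le h(y_3)+o(1),\qquad h(Y_4|T)\le h(y_4)+o(1).\tag{8}
$$

At time $t$, each of $Y'_{3t}$ and $Y_{4t}$ is a linear function of $T_t$ plus a remainder. The remainder and the earlier outputs are jointly independent of $T_t$. The chain rule therefore gives
$$h(Y_3'|U_3)\ge\tfrac m2\log(K_3P)-o(1),\qquad h(Y_4)\ge\tfrac m2\log(K_4P)-o(1).$$
It likewise gives the lower bound $m\log L-O(1)$ when only $U_1$, or only $V$, is left unconditioned. With (8), this proves (i) and (ii).

For (iii), revealing $D$ increases the mutual information by at most $m\log(3M^2)$. Let $\zeta$ be the vector of the second terms in (6) for $t=2,\dots,m$. Then
$$h(\zeta)\ge h(\zeta|U_{1m})=(m-1)\log(d'bL/M),$$
whereas $h(\zeta|Y_2,D,U_2,U_3,V)\le O(1)$ by (6). This proves (iii).

The first two claims of (iv) follow from lower semicontinuity, since $\hat y\to y$ in probability and $T$ is independent of $(A,B,J)$. Now let $f=0$. Outside $\mathcal E$, subtracting a function of $(T,J)$ from $Y_{2t}$ leaves $a_PA_t+Z_{2t}+d'\lambda D_{t'}$. In both modes $\lambda\Delta\to\infty$, so rounding separates $D$ from $a_PA+Z_2$ with probability tending to one. By (7), a function of $(Y_2,T,J)$ then converges in probability to $(aA+Z_2,\ \varphi*y_3)$. Lower semicontinuity completes the proof. ∎

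### C. The code

Successive frames form a memoryless network. Split $w_1$ into $(w_{11},w_{12})$ and $w_2$ into $(w_{21},w_{22})$, with rates $R_{ij}$ per frame. We send $k_0$ message blocks in $k_0+2$ transmission blocks of $n$ frames each. Messages with block indices outside $1,\dots,k_0$ are fixed.

*Random Codebook Construction:* For each block, generate independent i.i.d. codebooks from the laws above. Those for $U_1,U_2,U_3$ have rate $R_{12}$, and those for $A,J$ have rate $R_{11}$. Those for $V$ and $B$ have rates $R_{21}$ and $R_{22}$.

*Encoding:* In block $k$, the users apply the frame operations of Section III-B to the following codewords.

1. $U_1$, $U_2$ and $U_3$ carry $w_{12,k}$, $w_{12,k-1}$ and $w_{12,k-2}$.
2. $A$ and $J$ carry $w_{11,k}$ and $w_{11,k-1}$.
3. $V$ and $B$ carry $w_{21,k}$ and $w_{22,k}$.

A user falls silent rather than exceed its energy budget. By the law of large numbers, the probability that this happens before a decoding error tends to zero.

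*Decoding:* Each step uses the usual threshold test on information densities, and is analyzed with the earlier decisions replaced by the true messages.

1. After block $k$, the 2nd user decodes $w_{12,k}$. This is reliable if $R_{12}<I(U_1;Y_2|U_2,U_3,V)$. If $J\ne0$, it then decodes $w_{11,k}$, which requires $R_{11}<I(A;Y_2|T,B,J)$.
2. After block $k+1$, the 3rd user decodes $(w_{12,k},w_{21,k})$ by testing $(U_1,V)$ in block $k$ and $U_2$ in block $k+1$. The codebooks of different blocks are independent, so the exponents add. It suffices that
$$
\begin{aligned}
R_{12}&<I(U_1;Y_3'|U_2,U_3,V),\\
R_{21}&<I(V;Y_3'|U_1,U_2,U_3),\\
R_{12}+R_{21}&<I(U_1,V;Y_3'|U_2,U_3)+I(U_2;Y_3'|U_3)=I(T;Y_3'|U_3).
\end{aligned}
$$
It then decodes $w_{22,k}$ if $R_{22}<I(B;Y_3'|T)$.
3. The 4th user decodes $(w_{12,k},w_{21,k})$ in the same way, and also tests $U_3$ in block $k+2$. It needs the first two conditions of step 2 with $Y_4$ in place of $Y_3'$, and $R_{12}+R_{21}<I(T;Y_4)$. Once it knows $T$ in all blocks, it decodes the messages $w_{11,k}$ in order, from $A$ in block $k$ and $J$ in block $k+1$. This requires $R_{11}<I(A,J;Y_4|T)$.

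Choose $m$ large and $\kappa$ small enough that
$$(1-1/m)(\tfrac12-6\kappa)-3\kappa>\tfrac12\max\{\tau,\bar\tau\}.\tag{9}$$
Take $R_{11}$ and $R_{22}$ just below $r_1$ and $r_2$. Take $R_{12}+R_{21}$ just below the smaller bound in Lemma 2(i), and divide it so that the rates of the two pairs are in the ratio $\tau:\bar\tau$. Then $R_{12}$ and $R_{21}$ are within $O(1)$ of $\frac{m\tau}2\log P$ and $\frac{m\bar\tau}2\log P$.

By (9) and Lemma 2, all decoding conditions hold for large $P$. The sum rate per frame is arbitrarily close to
$$
\min\left\{\tfrac m2\log(K_3P)+r_1-h(y_3|B),\ \ \tfrac m2\log(K_4P)+r_2-h(y_4|A,J)\right\}.
$$
Let $n\to\infty$ and then $k_0\to\infty$. Since $\epsilon$ in Lemma 1 is arbitrary, Theorem 1 follows. ∎

## IV. High-SNR Sum Capacities of AWGN PCNs

In this section we identify gains for which the scheme is asymptotically optimal, and compare it with the interference channel (IFC), in which the pairs do not collaborate. Define
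$$
\Lambda_1=(b+d)^2\,\frac{a^2+b^2+c^2}{b^2},\qquad \Lambda_2=(c+e)^2\,\frac{d^2+e^2}{e^2},
$$
and the critical power gain
$$
f_*^2=\max\left\{0,\ \frac{e^2(b+d)^2(b^2+c^2)^2}{b^2(bd+ce)^2}-(c+e)^2\right\}.
$$

**Theorem 2 (poor transmitter link).** *If $a=0$ and $f^2\ge f_*^2$, the network has offset $\Lambda_1$. In every other case,*
$$\limsup_{P\to\infty}\left[C_\Sigma(P)-\tfrac12\log(\Lambda_1P)\right]<0.$$

**Theorem 3 (poor receiver link).** *If $f=0$, $be\ne cd$ and*
$$
\frac{(b+d)^2}{b^2}\max\left\{a^2+b^2,\ \frac{(bd+ce)^2}{d^2+e^2}\right\}\ge\Lambda_2,
$$
*the network has offset $\Lambda_2$.*

**Theorem 4 (rank one).** *If $be=cd$, the network has offset $(b+d)^2+(c+e)^2$ for all $a,f\ge0$. This is also the offset when the two transmitters, and the two receivers, cooperate fully under the same individual power constraints.*

We first rederive the genie-aided bounds of [4], [5], keeping three terms that are usually discarded. We then show that when the first of these terms vanishes, the other two obey lower bounds.

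### A. Outer bounds

Fix a code of length $n$. All signals now denote $n$-vectors, with inner product $\langle U,V\rangle=\frac1nE\sum_tU_tV_t$ and the corresponding norm $\|\cdot\|$. Put
$$
\sigma=a_P^2+b^2+c^2,\qquad N=Z_3-\tfrac deZ_4,\qquad \Psi=(W_1,W_2,Y_3,Y_4),
$$
and let $\epsilon_n=\frac1n[H(W_1|Y_4)+H(W_2|Y_3)]$.

Let $\operatorname{mmse}(s)$ be the minimum mean square error per coordinate in estimating $X_1$ from $\sqrt sX_1+Z$, where $Z$ is independent and standard normal. It is at most $1/s$, so
$$
\delta=\frac12\int_{a_P^2+b^2}^{\sigma}\left(\frac1s-\operatorname{mmse}(s)\right)ds\ \ge 0.
$$

**Lemma 3.** *There are $\alpha_1,\alpha_2\in[0,1]$ such that, with $K_4$ evaluated at $f_P$,*
$$
R_1+R_2\le\mathcal C(K_3P)+\tfrac12\log\frac\sigma{b^2}-\delta+\epsilon_n,\tag{10}
$$
$$
R_1+R_2\le\mathcal C(K_4P)+\mathcal C\!\left(\frac{d^2}{e^2}\right)-\tfrac1nI(N;W_1,Y_4)-\tfrac1nI(Z_2;\Psi)+\epsilon_n.\tag{11}
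$$

*Proof.* Let $\bar\alpha_iP$ be the squared norm of the component of $X_i$ orthogonal to $X_3$. The parallel component has squared norm at most $\alpha_iP$. Since $X_{3t}$ is a function of $Y_3^{t-1}$, the triangle inequality and the Gaussian entropy bound give
$$h(Y_3)\le n\,\mathcal C(K_3P),\qquad h(Y_4)\le n\,\mathcal C(K_4P).$$

Let $\Omega=(W_2,Y_2,Y_3)$. It determines $X_2$ and $X_3$. By induction on time, it is equivalent to $(W_2,\ a_PX_1+Z_2,\ bX_1+Z_3)$. We have
$$
\begin{aligned}
n(R_1+R_2-\epsilon_n)&\le I(W_2;Y_3)+I(W_1;Y_2,Y_3,Y_4|W_2)\\
&=h(Y_3)+h(Y_2|Y_3,W_2)+h(Y_4|\Omega).
\end{aligned}
$$
Given $(W_2,Y_3,Y_2^{t-1})$, the symbol $Y_{2t}$ is a known shift of $Z_{2t}-(a_P/b)Z_{3t}$. The second term is therefore at most $n\,\mathcal C(a_P^2/b^2)$. The third term is
$$I(X_1;\,cX_1+Z_4\,|\,a_PX_1+Z_2,\ bX_1+Z_3)=\frac n2\int_{a_P^2+b^2}^\sigma\operatorname{mmse}(s)\,ds.$$
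This proves (10).

Similarly,
$$
\begin{aligned}
n(R_1+R_2-\epsilon_n)&\le I(W_1;Y_4)+I(W_2;Y_3,Y_4|W_1)\\
&=h(Y_4)+h(Y_3|W_1,Y_4)-h(Y_3,Y_4|W_1,W_2).
\end{aligned}
$$
Given $(W_1,Y_4,Y_3^{t-1})$, the symbol $Y_{3t}$ is a known shift of $N_t$, and $N^{t-1}$ is known. Hence
$$h(Y_3|W_1,Y_4)\le h(N|W_1,Y_4)=n\,\mathcal C(d^2/e^2)-I(N;W_1,Y_4).$$
Finally, $h(Y_3,Y_4|W_1,W_2,Z_2)=0$, so $h(Y_3,Y_4|W_1,W_2)=I(Z_2;\Psi)$. This proves (11). ∎

Maximal ratio combining of all three observations of $X_1$ produces the noise
$$Z_0=a_PZ_2+bZ_3+cZ_4.$$
The next lemma says that if $\delta$ is small, the 4th user almost knows this noise, whatever the relay pair does. The proof uses an auxiliary noisy observation to stabilize a conditional mean. This idea comes from the perturbation arguments of [20], [21].

**Lemma 4.** *Consider a sequence of powers $P\to\infty$ and codes with $\delta\to0$ and $\epsilon_n\to0$. Let $Z'$ be an independent standard normal vector. For every fixed $\Gamma>0$,*
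$$\tfrac1n\,h(\sqrt\Gamma Z_0+Z'\,|\,W_1,Y_4)\to0.$$

*Proof.* We first degrade $Y_4$ slightly. Since $\delta\to0$, we can choose $s\in(a_P^2+b^2,\sigma)$ along the sequence so that $\sigma-s\to0$ and $1/s-\operatorname{mmse}(s)\to0$. Write $s=a_P^2+b^2+c^2/(1+\epsilon)$, so that $\epsilon\to0$. With another independent standard normal vector $Z''$, define
$$
\tilde Y=Y_4+\sqrt\epsilon Z'',\qquad \tilde Z=a_PZ_2+bZ_3+\frac c{1+\epsilon}(Z_4+\sqrt\epsilon Z'').
$$
The vector $sX_1+\tilde Z$ is a function of $(\Omega,\tilde Y)$ and is a sufficient statistic for $X_1$. Also $\|\tilde Z\|^2=s$ and $\|Z_0-\tilde Z\|^2=\sigma-s$. Thus $\|E[\tilde Z|\Omega,\tilde Y]\|^2=s-s^2\operatorname{mmse}(s)$, and consequently
$$
\eta:=\big\|E[Z_0|\Omega,\tilde Y]\big\|\to0.\tag{12}
$$

Now consider
$$
\begin{aligned}
G&=Z_0+\sigma X_1-cY_4\\
&=a_P(a_PX_1+Z_2)+b(bX_1+Z_3)-c(eX_2+f_PX_3).
\end{aligned}
$$
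The first line shows that $G-Z_0$ is a function of $(W_1,Y_4)$. The second shows that $G$ is a function of $\Omega$. For $\gamma>0$, put $O_\gamma=\sqrt\gamma\,G+Z'$ and
$$
E_\gamma=G-E[G|W_1,Y_4,\tilde Y,O_\gamma],\qquad \tilde E_\gamma=G-E[G|\tilde Y,O_\gamma].
$$
The conditionings are nested, so $\|\tilde E_\gamma-E_\gamma\|^2=\|\tilde E_\gamma\|^2-\|E_\gamma\|^2$. By the I-MMSE formula,
$$
\begin{aligned}
\frac n2\int_0^\Gamma\|\tilde E_\gamma-E_\gamma\|^2d\gamma&=I(O_\Gamma;W_1,Y_4|\tilde Y)\\
&\le I(\Omega,X_1;Y_4|\tilde Y)+H(W_1|Y_4)\\
&\le n\,\mathcal C(\epsilon)+n\epsilon_n.
\end{aligned}\tag{13}
$$
The last step uses $h(Y_4|\tilde Y)\le\frac n2\log\epsilon$ and $h(Y_4|\tilde Y,\Omega,X_1)=\frac n2\log\frac\epsilon{1+\epsilon}$. The latter holds because the 4th user never transmits, so $Z_4$ is independent of $(\Omega,X_1)$.

The error $\tilde E_\gamma$ is a function of $(\Omega,\tilde Y,Z')$ and has norm at most $\gamma^{-1/2}$. By (12), $\langle Z_0,\tilde E_\gamma\rangle\le\eta\gamma^{-1/2}$. On the other hand, $E_\gamma$ is also the error in estimating $Z_0$ from $(W_1,Y_4,\tilde Y,O_\gamma)$. Therefore
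$$
\|E_\gamma\|^2=\langle Z_0,E_\gamma\rangle\le\eta\gamma^{-1/2}+\sqrt\sigma\,\|\tilde E_\gamma-E_\gamma\|.
$$
Integrating, and applying the Cauchy–Schwarz inequality and (13), we obtain
$$
\tfrac1nh(\sqrt\Gamma Z_0+Z'|W_1,Y_4)=\tfrac12\int_0^\Gamma\|E_\gamma\|^2d\gamma\le\eta\sqrt\Gamma+\tfrac12\sqrt{\sigma\Gamma(\epsilon+2\epsilon_n)}.
$$
The right side tends to zero. ∎

### B. Proofs of the capacity results

*Proof of Theorem 2.* Since $K_3\le(b+d)^2$, Fano's inequality and (10) give $C_\Sigma(P)\le\frac12\log(\Lambda_1P)+o(1)$.

In Theorem 1, take $\alpha_1=\alpha_2=0$ and $v=b/c$. If $a=0$, the first term of the minimum is $\Lambda_1$. The second term is
$$
\Lambda'=\big((c+e)^2+f^2\big)\frac{(bd+ce)^2}{e^2(b^2+c^2)}.
$$
For $a=0$, the inequality $\Lambda'\ge\Lambda_1$ is equivalent to $f^2\ge f_*^2$. This proves the first claim.

For the second claim, suppose that the upper limit is zero. Then there are powers $P\to\infty$ and codes with $\epsilon_n\to0$ and $R_1+R_2\ge\frac12\log(\Lambda_1P)-o(1)$. By (10), $\delta\to0$ and $\alpha_1,\alpha_2\to0$. Hence $K_4\to(c+e)^2+f^2$, and Lemma 4 applies. Write $Z_\Gamma=\sqrt\Gamma Z_0+Z'$.

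Suppose first that $a>0$. By (1), $Z_0$ equals $a_PZ_2-(bd+ce)X_2$ plus a function of $\Psi$. Moreover, $X_{2t}$ is a function of $(\Psi,Z_2^{t-1})$. The chain rule gives
$$
h(Z_2|\Psi)+n\log a_P\le h(Z_0|\Psi)\le h(Z_\Gamma|W_1,Y_4)-\tfrac n2\log\Gamma.
$$
Thus $\frac1nI(Z_2;\Psi)\ge\frac12\log(a^2\Gamma)-o(1)$. For large $\Gamma$ this contradicts (11), so $a=0$.

Next,
$$
I(N;W_1,Y_4)\ge I(N;Z_\Gamma)-I(N;Z_\Gamma|W_1,Y_4)\ge I(N;Z_\Gamma)-h(Z_\Gamma|W_1,Y_4).
$$
The last term is $o(n)$ by Lemma 4. The coordinates of $(N,Z_\Gamma)$ are i.i.d. Gaussian pairs, whose squared correlation tends to
$$\frac{(be-cd)^2}{(d^2+e^2)(b^2+c^2+1/\Gamma)}.$$
Letting $\Gamma\to\infty$ gives
$$
\liminf\tfrac1nI(N;W_1,Y_4)\ge\frac12\log\frac{(b^2+c^2)(d^2+e^2)}{(bd+ce)^2}.
$$
Substitution in (11) yields $\Lambda_1\le\Lambda'$, that is, $f^2\ge f_*^2$. ∎

*Proof of Theorem 3.* The converse follows from (11), since $K_4\le(c+e+f_P)^2$. For achievability, apply both parts of Theorem 1 with $\alpha_1=\alpha_2=0$ and $v=d/e$. ∎

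*Proof of Theorem 4.* Here $cX_1+eX_2=(c/b)(bX_1+dX_2)$. The cut between the two transmitters and the two receivers therefore gives
$$C_\Sigma(P)\le\mathcal C\big(((b+d)^2+(c+e)^2)P\big),$$
and the right side is the capacity under full cooperation. Theorem 1 attains it to within $o(1)$ with $\alpha_1=\alpha_2=0$ and $v=b/c=d/e$. ∎

For a poor transmitter link, the scheme remains close to optimal below the threshold. If $a=0$, Lemma 3 gives $C_\Sigma(P)\le\frac12\log(\bar\Lambda P)+o(1)$, where
$$
\bar\Lambda=\max_{\alpha_1,\alpha_2}\min\left\{K_3\frac{b^2+c^2}{b^2},\ K_4\frac{d^2+e^2}{e^2}\right\}
$$
is the value of the genie-aided bounds. Let $\theta<\pi/2$ be the angle between $(b,c)$ and $(d,e)$, and choose $v$ so that $(v,1)$ bisects it. Theorem 1 then achieves $\bar\Lambda\cos^2(\theta/2)>\bar\Lambda/2$. The asymptotic gap is thus less than half a bit for every $f$.

### C. Comparison with the interference channel

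The examples of [1] have $h_{13}=h_{24}=10$ and strong interference. For them, the IFC has offset $\Lambda_{\rm IFC}=\min\{b^2+d^2,\ c^2+e^2\}$ [22]. The asymptotic sum-rate gain of collaboration is $\frac12\log_2(\Lambda/\Lambda_{\rm IFC})$ bits. Theorems 2–4 give the following rounded values.

| $(h_{14},h_{23})$ | Links between the pairs | $\Lambda$ | $\Lambda_{\rm IFC}$ | Gain (bits) |
|---|---|---|---|---|
| $(1,10)$ | $f=0$, any $a$ | $34.65$ | $11$ | $0.83$ |
| $(1,10)$ | $a=0$, $f^2\ge10.62$ | $44$ | $11$ | $1$ |
| $(10,1)$ | $a=0$, any $f$ | $34.65$ | $11$ | $0.83$ |
| $(10,1)$ | $f=0$, $a^2\ge15.40$ | $44$ | $11$ | $1$ |
| $(10,10)$ | any $a$ and $f$ | $80$ | $20$ | $1$ |

In the first, third and fifth rows, both links between the pairs may be absent. The gain then comes from the reverse link inside the relay pair. That link is present in the model of [1], but the scheme of [1] does not exploit it. The numerical results of [1] concern that scheme at $P=1$, so they are consistent with the table.

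The second row illustrates the new converse. For these gains and $a=0$, the genie-aided value $\bar\Lambda$ equals $44$ as soon as $f^2\ge4.68$. Theorem 2 shows that this value is not attained until $f^2$ reaches $f_*^2\approx10.613$.

## V. Conclusion

We have studied the Gaussian PCN at high SNR when the links between the pairs may be poor. We have found the sum capacity to within $o(1)$ when one link is poor and the other meets an explicit threshold, and for all rank-one channel matrices. For a poor transmitter link, we have shown that the threshold is exact. In the scheme, the private message of the relay pair occupies the band that a causal relay filter would otherwise waste.

For full-rank channel matrices, the exact constant remains open below the thresholds and when neither link is poor. We have not shown that the condition of Theorem 3 is necessary. Our proofs give no rate of convergence, and hence no estimate of the gain at moderate SNR.
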